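\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}

\title{Guaranteed benefit of One Health interventions:\\[4pt]
\large a compartmental worst case for sustained reductions\\ of outside acquisition in household SIS models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much carriage an intervention is certain to avert when the transmission network inside households is unknown. A household is a Markov SIS chain on any finite directed weighted network, linked to the community by a mean-field term and initially at equilibrium. We prove that, under every reduction of outside acquisition that is never relaxed, its prevalences stay below an explicit envelope of compartmental models. The envelope depends only on the community share and on the baseline prevalence, loss rate and outside share of each node. For constant interventions, with reductions and community share below one, its limit is the exact supremum of the long-run prevalences over all households, of any size, with these data. This gives a closed formula for the effort that is necessary and sufficient to guarantee a given proportional fall of all prevalences. It also answers a question of Soma et al.\ on the bias of fitted compartmental models. They never overstate the benefit when all nodes have the same data and receive the same sustained intervention, nor, in the long run, when the intervention is balanced across nodes; in general the bias can have the opposite sign. For the contact process and for bond percolation, the method gives inequalities of Aizenman--Barsky type that contain no transmission parameter and are identities in mean field.
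\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}
%======================================================================

Forecasts of the effect of an intervention on an endemic infection usually start by tuning a model to the present prevalence. Many transmission networks produce the same prevalence, and they respond differently. The difficulty is acute for antimicrobial resistance in a One Health setting, where people, animals and soil exchange bacteria by routes that are largely unmeasured. A health service would like to know what benefit it can count on, whatever these routes are.

Soma et al.\ \cite{soma} meet this problem in a household mean-field model of the type studied in \cite{ball}. Their survey leaves several rates unidentified, and they explore these rates by scenarios. They also find numerically that a compartmental model, calibrated to the same prevalences, underestimates the benefit of their interventions. They expect the sign of this bias to persist when the compartmental model has its own fitted transmission rates, and leave the question open \cite[Section~7.10]{soma}.

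The classical comparison does not decide it. Positive correlations imply that a compartmental model overestimates prevalence when it has the \emph{same rates} as the Markov chain \cite{donnelly,cator}. Fitting lowers the rates until this error vanishes, and one then has to compare the responses of two models with the \emph{same prevalence}. Sharp bounds under partial knowledge of transmission have been obtained, for reproduction numbers and final sizes, within multitype models described by a next-generation matrix \cite{bbb}. They do not cover the correlations that repeated contact creates in a household or a network.

In this paper we show that, for sustained reductions of outside acquisition, these correlations cannot make the outcome worse than the envelope of the fitted compartmental models. The results are as follows.
\begin{enumerate}
\item For every finite household, started at its baseline equilibrium, and every intervention that is nondecreasing in time, all prevalences are bounded at all times by the solution of a system with one equation per node. The transmission matrix does not appear in this system (Theorem~\ref{thm:main}).
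\item For constant interventions, with reductions and community share below one, the limit of the bound is explicit (Theorem~\ref{thm:long}). It is the supremum over all households, of any size, with the given data (Theorem~\ref{thm:sharp}).
\item Under the same conditions, we find the necessary and sufficient effort for a guaranteed proportional reduction (Theorem~\ref{thm:target}), and we reduce worst-case optimal control to scalar minimisations (Corollary~\ref{cor:minimax}).
\item We prove the bias expected in \cite{soma} for nodes with equal data under a common sustained intervention, and, in the long run, for arbitrary nodes under a balanced intervention (Corollary~\ref{cor:bias}). Two examples show that it can be reversed otherwise.
\item We prove the stationary comparison also for single outbreaks with independent transmissions (Theorem~\ref{thm:sir}). We deduce sharp differential inequalities on all finite networks (Corollary~\ref{cor:ab}), and an extremal property of branching processes among contact processes and percolation on transitive graphs (Corollary~\ref{cor:transitive}).
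\end{enumerate}

The main tool is a test function for the probability that a set of nodes is free of the trait. It is the product of the compartmental predictions and of a fractional power of the true baseline correlation factor. Comparison through such void probabilities goes back to Holley and Liggett \cite{hl}. Swart \cite{swart} used a nonlinear transform of a harmonic function to obtain bounds for the contact process, and Vanneuville \cite{vanneuville} used the Harris inequality, as we do, to bound a conditional influence by the magnetisation.

Section~\ref{sec:model} sets out the models. Section~\ref{sec:key} contains the key inequality, Section~\ref{sec:main} the comparison and Section~\ref{sec:sharp} its sharpness. Sections~\ref{sec:control}--\ref{sec:perc} draw the consequences, Section~\ref{sec:guide} illustrates them with the parameters of \cite{soma}, and Section~\ref{sec:discussion} lists what remains open.

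%======================================================================
\section{The model}\label{sec:model}
%======================================================================

\subsection{One household}

Let $V=\{1,\dots,n\}$ be the set of nodes, and let $x_k\in\{0,1\}$ indicate carriage at node $k$. A free node $k$ becomes a carrier at rate
\[
a_k+\sum_j\beta_{jk}x_j ,
\]
and a carrier becomes free at rate $\gamma_k$. Here $a_k\ge0$ is the outside rate and $\beta_{kk}=0$. The state $0$ can be reached from every state, so for constant $a$ the chain converges to a unique stationary law. We write $M(a)$ for its vector of prevalences.

At baseline $a=\alpha$, the stationary law is $\bar p$, and $\bar m=M(\alpha)$. Gains and losses at node $k$ balance, so that
\begin{equation}\label{eq:balance}
\Lambda_k:=\frac{\gamma_k\bar m_k}{1-\bar m_k}=\alpha_k+F_k,\qquad F_k=\sum_j\beta_{jk}\,\bar p(x_j=1\mid x_k=0).
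\end{equation}
The \emph{outside share} $\sigma_k=\alpha_k/\Lambda_k$ is the fraction of the acquisitions of node $k$ that come from outside. We call $(\bar m_k,\sigma_k,\gamma_k)$ the \emph{data} of node $k$. They determine $\Lambda_k$, $\alpha_k$ and $F_k$.

\subsection{Interventions and the mean-field equation}

An intervention is a measurable map $u:[0,T]\to[0,1]^n$. It is \emph{sustained} if every $u_k$ is nondecreasing; constant interventions are sustained. Following \cite{soma}, the outside rates depend on the intervention and on the prevalences $m$ in the community through
\begin{equation}\label{eq:a}
a_k(m,u)=(1-u_k)\,\alpha_k\Big[1-\varphi+\varphi\,\frac{\omega\cdot m}{\omega\cdot\bar m}\Big],
\end{equation}
where $\varphi$ is the community share and $\omega$ is a vector of weights. If $Q(a)$ denotes the generator of the chain, the law of a household in a large community solves
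\begin{equation}\label{eq:mf}
\dot p(t)=p(t)\,Q\big(a(m(t),u(t))\big),\qquad m_k(t)=\sum_xx_k\,p(t,x),\qquad p(0)=\bar p .
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{ass:main}
For all $j$ and $k$, $\alpha_k>0$, $\gamma_k>0$ and $\beta_{jk}\ge0$. Moreover $0\le\varphi\le1$, $\omega\ge0$ and $\omega\ne0$.
\end{assumption}

It implies $0<\bar m_k<1$ and $0<\sigma_k\le1$. Most long-run statements use a second assumption.

\begin{assumption}\label{ass:long}
The intervention is constant on $[0,\infty)$, $u_k<1$ for every $k$, and $\varphi<1$.
\end{assumption}

Under both assumptions, the equation in~\eqref{eq:mf} has a unique equilibrium, and every solution converges to it \cite[Theorem~4.9 and Remark~2.2]{soma}. We denote its prevalences by $m^\infty$.

\subsection{Fitted compartmental models and their envelope}

A compartmental model is a system
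\begin{equation}\label{eq:comp}
\dot z_k=(1-z_k)\Big[a_k(z,u)+\sum_jB_{jk}z_j\Big]-\gamma_kz_k,\qquad z(0)=\bar m,
\end{equation}
with a matrix $B\ge0$, whose diagonal may be nonzero, and with its own weights $\omega$. It is \emph{fitted} if $\bar m$ is an equilibrium for $u=0$, that is, if $\sum_jB_{jk}\bar m_j=F_k$ for every $k$. Taking the largest right-hand side over all fitted models gives the \emph{envelope}
\begin{equation}\label{eq:env}
\dot y_k=(1-y_k)\,\Lambda_k\,g_k(u_k,c)-\gamma_ky_k,\qquad c=\max_j\frac{y_j}{\bar m_j},\qquad y(0)=\bar m,
\end{equation}
where
\[
g_k(u_k,c)=\sigma_k(1-u_k)(1-\varphi+\varphi c)+(1-\sigma_k)\,c .
\]
The envelope involves neither $\beta$ nor $\omega$. Systems~\eqref{eq:comp} and~\eqref{eq:env} are Lipschitz in the state and leave $[0,1]^n$ invariant. They are cooperative: the $k$-th right-hand side is nondecreasing in the other coordinates. The usual comparison principle therefore applies to them \cite{smith}.

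\begin{remark}[General framework]
We assume no symmetry, connectedness or smallness of $\beta$, and no bound on $n$. A ``household'' may be a farm, a ward or any finite contact network. Several types of households sharing one community are covered by taking the disjoint union of one household of each type.
\end{remark}

%======================================================================
\section{Void probabilities and the key inequality}\label{sec:key}
%======================================================================

The \emph{void function} of a law on $\{0,1\}^n$ is $v(A)=\Pb(x_k=0\text{ for all }k\in A)$, for $A\subset V$. The event in question is entered when the only carrier in $A$ recovers, and it is left when a node of $A$ acquires the trait. Hence the void function of the chain satisfies $\dot v=\cL_av$, where
\begin{equation}\label{eq:L}
\cL_av(A)=\sum_{k\in A}\Big\{\gamma_k\big[v(A\setminus k)-v(A)\big]-a_kv(A)-\sum_{j\notin A}\beta_{jk}\big[v(A)-v(A\cup j)\big]\Big\}.
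\end{equation}
The matrix $\cL_a$ has nonnegative off-diagonal entries and nonpositive row sums. Its propagator is therefore nonnegative with row sums at most $1$, also when $a$ depends on time.

Let $\bar v$ be the void function of $\bar p$, so that $\cL_\alpha\bar v=0$. Define the \emph{correlation factor}
\[
K(A)=\frac{\bar v(A)}{\prod_{k\in A}(1-\bar m_k)} .
\]
It equals $1$ on the empty set and on singletons.

\begin{lemma}\label{lem:harris}
For $j\notin A$,
\[
1\le\frac{K(A\cup j)}{K(A)}\le\frac1{1-\bar m_j}.
\]
In particular $K\ge1$. If $\beta_{jk}>0$, then $K(\{j,k\})>1$.
\end{lemma}

\begin{proof}
A monotone Markov chain on a finite partially ordered set, all of whose jumps are between comparable states, preserves positive correlations \cite{harris77}. Our chain is of this kind. Starting it from $0$ and letting $t\to\infty$, we see that decreasing events are positively correlated under $\bar p$. Thus $\bar v(A\cup A')\ge\bar v(A)\bar v(A')$, which gives the lower bound. The upper bound is $\bar v(A\cup j)\le\bar v(A)$.

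Now let $\beta_{jk}>0$ and $A=\{j,k\}$, and suppose that $K(A)=1$. Write $\pi(i\mid A')=1-\bar v(A'\cup i)/\bar v(A')$. The equations $\cL_\alpha\bar v=0$ at $\{j\}$, $\{k\}$ and $A$ give
\[
\sum_i\beta_{ij}\pi(i\mid\{j\})+\sum_i\beta_{ik}\pi(i\mid\{k\})=F_j+F_k=\sum_i(\beta_{ij}+\beta_{ik})\,\pi(i\mid A).
\]
From $\bar v(A\cup i)\ge\bar v(\{i,k\})\bar v(\{j\})$ and $K(A)=1$ we get $\pi(i\mid A)\le\pi(i\mid\{k\})$, and likewise $\pi(i\mid A)\le\pi(i\mid\{j\})$. Since $\pi(j\mid A)=0<\bar m_j=\pi(j\mid\{k\})$, the right-hand side is strictly smaller than the left-hand side, a contradiction.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<m<1$, $0<c\le1$, $0\le y\le cm$ and $1\le\kappa\le1/(1-m)$. Then
\begin{align}
1-(1-y)\kappa^c&\le c\,\big[1-(1-m)\kappa\big],\label{eq:birth}\\
\frac{\kappa^{-c}}{1-y}-\frac{c\,\kappa^{-1}}{1-m}&\ge\frac1{1-y}-\frac c{1-m}.\label{eq:death}
\end{align}
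Inequality~\eqref{eq:birth} is strict if $c<1<\kappa$.
\end{lemma}

\begin{proof}
Put $D(\kappa)=1-y-(1-m)\kappa^{1-c}$. On the whole range of $\kappa$,
\[
(1-m)\kappa^{1-c}\le(1-m)^c\le1-cm\le1-y ,
\]
so $D\ge0$, and $D>0$ if $c<1$. The right-hand side of~\eqref{eq:birth} minus its left-hand side equals $cm-y\ge0$ at $\kappa=1$, and has derivative $c\kappa^{c-1}D(\kappa)$. Inequality~\eqref{eq:death} is an equality at $\kappa=1$, and its left-hand side has derivative $c\kappa^{-2}D(\kappa)/[(1-m)(1-y)]$.
\end{proof}

\begin{proposition}[Key inequality]\label{prop:key}
Let $0<c\le1$ and $0\le y\le c\bar m$ componentwise, and define
\begin{equation}\label{eq:test}
f(A)=f_{c,y}(A)=K(A)^c\prod_{k\in A}(1-y_k).
\end{equation}
Then, for every $a\ge0$ and every $A\subset V$,
\begin{equation}\label{eq:key}
\frac{\cL_af(A)}{f(A)}\ \ge\ \sum_{k\in A}\Big[\frac{\gamma_ky_k}{1-y_k}-a_k-cF_k\Big].
\end{equation}
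The inequality is strict for $A=\{k\}$ if $c<1$ and $\sigma_k<1$.
\end{proposition}

\begin{proof}
Fix $A$. Put $\kappa_k=K(A)/K(A\setminus k)$ for $k\in A$, and $\kappa_j=K(A\cup j)/K(A)$ for $j\notin A$. By Lemma~\ref{lem:harris}, $1\le\kappa_i\le1/(1-\bar m_i)$ for every node $i$. By~\eqref{eq:L},
\[
\frac{\cL_af(A)}{f(A)}=\sum_{k\in A}\Big\{\gamma_k\Big[\frac{\kappa_k^{-c}}{1-y_k}-1\Big]-a_k-\sum_{j\notin A}\beta_{jk}\big[1-(1-y_j)\kappa_j^{c}\big]\Big\}.
\]
Since $\bar v=f_{1,\bar m}$, stationarity of the baseline reads
\[
0=\sum_{k\in A}\Big\{\gamma_k\Big[\frac{\kappa_k^{-1}}{1-\bar m_k}-1\Big]-\alpha_k-\sum_{j\notin A}\beta_{jk}\big[1-(1-\bar m_j)\kappa_j\big]\Big\}.
\]
Subtract $c$ times the second identity from the first. By~\eqref{eq:birth}, each $\beta_{jk}$ then has a nonnegative coefficient, and we drop these terms. By~\eqref{eq:death}, the coefficient of $\gamma_k$ is at least
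\[
\Big[\frac1{1-y_k}-1\Big]-c\Big[\frac1{1-\bar m_k}-1\Big]=\frac{y_k}{1-y_k}-\frac{c\Lambda_k}{\gamma_k}.
\]
The remaining terms are $c\alpha_k-a_k$. As $\Lambda_k-\alpha_k=F_k$, this proves~\eqref{eq:key}.

If $\sigma_k<1$, then $\beta_{jk}>0$ for some $j$. For $A=\{k\}$, Lemma~\ref{lem:harris} gives $\kappa_j>1$. When $c<1$, the corresponding dropped term is positive.
\end{proof}

The proof never computes $K$. The baseline equation on the set $A$ is what removes the unknown transmission rates, and no closure approximation is made.

\begin{corollary}[Stationary comparison]\label{cor:static}
Let $0<c\le1$ and $0\le y\le c\bar m$. If
\[
0\le a_k\le\frac{\gamma_ky_k}{1-y_k}-cF_k\qquad\text{for every }k,
\]
then $M(a)\le y$.
\end{corollary}

\begin{proof}
By~\eqref{eq:key}, $\cL_af\ge0$, so $e^{t\cL_a}f-f=\int_0^te^{s\cL_a}\cL_af\,ds\ge0$. By M\"obius inversion, $f$ is the void function of a signed measure, whose total mass is $f(\emptyset)=1$. Under the chain this signed measure converges to the stationary law. The stationary void function is therefore at least $f$, and we evaluate it on singletons.
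\end{proof}

%======================================================================
\section{Comparison with the envelope}\label{sec:main}
%======================================================================

\begin{theorem}[Envelope]\label{thm:main}
Let $u$ be sustained on $[0,T]$. Let $v_t$ be the void function of the solution of~\eqref{eq:mf}, and let $(y,c)$ solve~\eqref{eq:env}. Then $y$ is nonincreasing and, for every $t\in[0,T]$ and $A\subset V$,
\[
v_t(A)\ \ge\ K(A)^{c(t)}\prod_{k\in A}\big(1-y_k(t)\big).
\]
In particular, $m_k(t)\le y_k(t)$ for every node $k$ and every $t\in[0,T]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the envelope is nonincreasing.} The right-hand side of~\eqref{eq:env} is nonincreasing in $u$, and $\bar m$ is an equilibrium for $u=0$. By comparison, $y(s)\le\bar m=y(0)$ for every $s$. The function $t\mapsto y(t+s)$ solves the same system with the intervention $u(t+s)\ge u(t)$. A second comparison gives $y(t+s)\le y(t)$. Also $y_k(t)\ge\bar m_ke^{-\gamma_kt}$. Hence $c$ is Lipschitz and nonincreasing, with values in $(0,1]$, and $y(t)\le c(t)\bar m$ by definition of $c$.

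\emph{Step 2: a subsolution.} Let $\hat a_k(t)=(1-u_k(t))\alpha_k(1-\varphi+\varphi c(t))$, so that $\Lambda_kg_k=\hat a_k+cF_k$. Let $f_t=f_{c(t),y(t)}$. Since $\dot c\le0$ and $K\ge1$, we have for almost every $t$
\[
\frac{\dot f_t(A)}{f_t(A)}=\dot c\,\log K(A)-\sum_{k\in A}\frac{\dot y_k}{1-y_k}
\le\sum_{k\in A}\Big[\frac{\gamma_ky_k}{1-y_k}-\hat a_k-cF_k\Big].
\]
Proposition~\ref{prop:key} gives $\dot f_t\le\cL_{\hat a(t)}f_t$. Moreover $f_0=\bar v=v_0$.

\emph{Step 3: the community feedback.} Let $a(t)=a(m(t),u(t))$ be the true outside rates, $d_t=f_t-v_t$, and $e(t)=\max_Ad_t(A)$. Then $e\ge0$, because $d_t(\emptyset)=0$. On singletons we get $m_j\le y_j+e\le c\bar m_j+e$. By~\eqref{eq:a}, $a_k\le\hat a_k+Ce$ for a constant $C$. Since $0<f_t\le K$,
\[
\cL_{\hat a}f_t(A)=\cL_af_t(A)+f_t(A)\sum_{k\in A}(a_k-\hat a_k)\le\cL_af_t(A)+C'e(t).
\]
Thus $\dot d_t\le\cL_{a(t)}d_t+C'e(t)\mathbf 1$ and $d_0=0$. The propagator is nonnegative with row sums at most $1$, so variation of constants gives $e(t)\le C'\int_0^te(s)\,ds$. By Gronwall's lemma, $e=0$.
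\end{proof}

\begin{remark}[Further measures]\label{rem:further}
The bound remains true if the intervention actually applied is any $\tilde u\ge u$, sustained or not, since Step~3 only uses $a_k\le\hat a_k+Ce$. It also remains true if the rates $\beta_{jk}$ are lowered during the programme. In that case $\dot v_t\ge\cL_{a(t)}v_t$, because $v_t(A)\ge v_t(A\cup j)$. The theorem thus covers the treatment of sludge and manure in \cite{soma}, which also acts on transmission from the soil.
\end{remark}

To describe the limit of the envelope, put
\[
G_k(u_k,c)=\frac{g_k(u_k,c)}{1-\bar m_k+\bar m_k\,g_k(u_k,c)} .
\]

\begin{theorem}[Long-run bound]\label{thm:long}
Under Assumption~\ref{ass:long}, the equation $G_k(u_k,c)=c$ has exactly one root $c_k$ in $[0,1]$. For $c\in[0,1]$, we have $G_k(u_k,c)\le c$ if and only if $c\ge c_k$. Let
\[
c^*=\max_kc_k,\qquad y_k^*=\bar m_k\,G_k(u_k,c^*).
\]
Then $y(t)\to y^*$, $c^*=\max_ky_k^*/\bar m_k$, and $m^\infty\le y^*$. If $c^*<1$, then $m_k^\infty<y_k^*$ at every node with $\sigma_k<1$.
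\end{theorem}

\begin{proof}
As a function of $c$, $G_k$ is concave and nondecreasing, positive at $0$ and at most $1$ at $1$. Hence $G_k/c$ is strictly decreasing, which gives the statements on $c_k$.

By Theorem~\ref{thm:main}, $(y(t),c(t))$ decreases to a limit $(y^\infty,c^\infty)$, which is an equilibrium of~\eqref{eq:env}. This means that $y_k^\infty=\bar m_kG_k(u_k,c^\infty)$ and $c^\infty=\max_kG_k(u_k,c^\infty)$. So $c^\infty\ge c_k$ for all $k$, with equality for some $k$, and $(y^\infty,c^\infty)=(y^*,c^*)$.

Let $v$ be the void function of the equilibrium of~\eqref{eq:mf}, and $f=f_{c^*,y^*}$. Letting $t\to\infty$ in Theorem~\ref{thm:main} gives $v\ge f$, and so $m^\infty\le y^*$. The equilibrium outside rates therefore satisfy $a_k\le\hat a_k:=(1-u_k)\alpha_k(1-\varphi+\varphi c^*)$. Suppose that $v(\{k\})=f(\{k\})$. Then~\eqref{eq:L} gives
\[
0=\cL_av(\{k\})\ge\cL_{\hat a}f(\{k\}).
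\]
The right-hand side of~\eqref{eq:key} vanishes for $(\hat a,c^*,y^*)$. If $c^*<1$ and $\sigma_k<1$, the strict form of~\eqref{eq:key} gives $\cL_{\hat a}f(\{k\})>0$, a contradiction.
\end{proof}

Each $c_k$ solves an equation of degree at most two. The loss rates do not enter the long-run bound.

%======================================================================
\section{Sharpness}\label{sec:sharp}
%======================================================================

Fix $\varphi$ and any $n$ triples $(\bar m_k,\sigma_k,\gamma_k)\in(0,1)\times(0,1]\times(0,\infty)$. Let $\cH$ be the class of household models with community share $\varphi$ whose nodes form $n$ nonempty groups, every node of group $k$ having exactly the $k$-th triple as its data. The sizes of the groups, the matrix $\beta$ and the weights $\omega$ are otherwise free. All nodes of group $k$ receive the intervention $u_k$.

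Nodes of one group have the same component of the envelope. The solution of the $n$-dimensional system~\eqref{eq:env} therefore bounds every member of $\cH$. To see that it cannot be improved, we show that compartmental models are limits of members of $\cH$.

\begin{proposition}\label{prop:realise}
For every compartmental model fitted to the given triples there are, for all large $N$, members of $\cH$ with $N$ exchangeable nodes per group, with the following properties. Their group prevalences satisfy $m^N(t)\to z(t)$ for every intervention and every $t$. Under Assumption~\ref{ass:long}, system~\eqref{eq:comp} has a unique equilibrium $z^\infty$, and $m^{N,\infty}\to z^\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: compartmental equilibria.} For constant $a\in(0,\infty)^n$ and $B\ge0$, consider
\begin{equation}\label{eq:ly}
\dot z_k=(1-z_k)\Big(a_k+\sum_jB_{jk}z_j\Big)-\gamma_kz_k .
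\end{equation}
Its equilibria in $[0,1]^n$ are the fixed points of the map
\[
\Phi_k(z)=\frac{a_k+\sum_jB_{jk}z_j}{\gamma_k+a_k+\sum_jB_{jk}z_j},
\]
and they lie in $(0,1)^n$. This map is monotone, and $\Phi_k(\vartheta z)>\vartheta\Phi_k(z)$ for $0<\vartheta<1$. If $z$ and $z'$ were fixed points with $\vartheta=\min_kz_k/z'_k<1$, then $z_k\ge\Phi_k(\vartheta z')>\vartheta z'_k$ for all $k$, which is impossible. The solutions from $\mathbf 0$ and $\mathbf 1$ are monotone and enclose all others. So there is exactly one equilibrium $Z(a,B)$, and it attracts every solution. Under Assumption~\ref{ass:long}, system~\eqref{eq:comp} has the form~\eqref{eq:ly}, with the community term absorbed in the matrix.

\emph{Step 2: large groups.} Let $B^N\to B$. Take $N$ nodes per group, with rate $B^N_{jk}/N$ from each node of group $j$ to each other node of group $k$. The vector $\xi^N$ of the fractions of carriers has the drift~\eqref{eq:ly}, with $B^N$ in place of $B$. Its martingale part has variance $O(t/N)$. As in \cite{kurtz}, Gronwall's lemma shows that $\xi^N(t)$ converges in $L^1$ to the solution of~\eqref{eq:ly} when the initial fractions and the outside rates converge.

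Let the outside rates be constants $a^N\to a\in(0,\infty)^n$. The stationary chain can be coupled between the chains started with no carrier and with only carriers. Letting $N\to\infty$ and then $t\to\infty$, we conclude that the stationary fractions converge in $L^1$ to $Z(a,B)$.

\emph{Step 3: matching the data exactly.} Now let $B$ be the matrix of the fitted model, so that $Z(\alpha,B)=\bar m$. Let $I=\{k:F_k>0\}$; the other columns of $B$ vanish. For $s\in[\frac12,\frac32]^I$, let $B^s$ be obtained by multiplying each column $k\in I$ by $s_k$. Let $\mu^N(s)$ be the stationary group prevalences of the household of Step~2 with outside rates $\alpha$ and matrix $B^s$. They are continuous in $s$. For $k\in I$ and $z\in(0,1)^n$ put
\[
\Theta_k(z)=\frac{\gamma_kz_k/(1-z_k)-\alpha_k}{\sum_jB_{jk}z_j},
\]
so that $\Theta(Z(\alpha,B^s))=s$. Step~2 applies along every convergent sequence of values of $s$. By compactness,
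\[
\varepsilon_N=\sup_s\|\Theta(\mu^N(s))-s\|_\infty\to0 .
\]
When $\varepsilon_N\le\frac12$, the map $s\mapsto\mathbf 1+s-\Theta(\mu^N(s))$ sends the cube into itself. By Brouwer's theorem it has a fixed point $s^N$, and $\|s^N-\mathbf 1\|_\infty\le\varepsilon_N$. Then $\Theta(\mu^N(s^N))=\mathbf 1$, while $\mu^N_k=\alpha_k/(\alpha_k+\gamma_k)$ for $k\notin I$. So $\mu^N(s^N)$ is an equilibrium of~\eqref{eq:ly} for $(\alpha,B)$, and it equals $\bar m$. Give weight $\omega_k/N$ to each node of group $k$. The resulting household model belongs to $\cH$.

\emph{Step 4: conclusion.} By Step~2, $\xi^N(0)\to\bar m$ in $L^1$. The outside rates~\eqref{eq:a} are Lipschitz in $m^N=\E\xi^N$, and $\|m^N-z\|\le\E\|\xi^N-z\|$. Hence
\[
\E\|\xi^N(t)-z(t)\|\le o(1)+C\int_0^t\E\|\xi^N(r)-z(r)\|\,dr
\]
uniformly on bounded intervals, and $m^N(t)\to z(t)$. Under Assumption~\ref{ass:long}, Step~2 shows that every limit point $\mu$ of $m^{N,\infty}$ satisfies $\mu=Z(a(\mu,u),B)$. It is therefore the unique equilibrium of~\eqref{eq:comp}.
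\end{proof}

\begin{theorem}[Exact worst case]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass:long}, $y_k^*$ is the supremum over $\cH$ of the long-run prevalence of a node of group $k$. One sequence in $\cH$ approaches the suprema of all groups, and one fitted compartmental model attains them.
\item[(ii)] Let $u$ be sustained, and suppose that the maximum in~\eqref{eq:env} is attained at the same index throughout $[0,T]$. Then the same statements hold for $y_k(t)$ and the prevalences at time $t$, for every $t\in[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:long} and~\ref{thm:main}. In case (i), choose $i$ with $c_i=c^*$. In case (ii), let $i$ be the index in the hypothesis. Consider the fitted model with
\[
B_{jk}=\frac{F_k}{\bar m_i}\,\mathbf 1\{j=i\},\qquad\omega_j=\mathbf 1\{j=i\}.
\]
Its equation is~\eqref{eq:env} with $c$ replaced by $y_i/\bar m_i$. So its equilibrium is $y^*$ in case (i), and its solution is $y$ in case (ii). Proposition~\ref{prop:realise} gives the sequence.
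\end{proof}

In the worst case, all transmission comes from the group that responds least to the intervention.

%======================================================================
\section{Optimal control in the worst case}\label{sec:control}
%======================================================================

For $0<c\le1$ define
\begin{equation}\label{eq:U}
U_k(c)=1-\frac{c}{1-\varphi+\varphi c}\Big[1-\frac{(1-c)\,\bar m_k}{\sigma_k\,(1-c\bar m_k)}\Big].
\end{equation}
This number is nonnegative. For a given $\varphi$, it depends only on the prevalence and the outside share of group $k$.

\begin{theorem}[Necessary and sufficient effort]\label{thm:target}
Let Assumption~\ref{ass:long} hold and let $0<c\le1$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every member of $\cH$, the long-run prevalence of every node is at most $c$ times its baseline value.
\item[(ii)] $u_k\ge U_k(c)$ for every $k$.
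\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sharp}, (i) means $y^*\le c\bar m$, that is $c^*\le c$. By Theorem~\ref{thm:long}, this holds if and only if $G_k(u_k,c)\le c$ for all $k$, that is
\[
g_k(u_k,c)\le\frac{c(1-\bar m_k)}{1-c\bar m_k}=c-\frac{c(1-c)\bar m_k}{1-c\bar m_k}.
\]
Solving for $u_k$ gives (ii).
\end{proof}

We call $u=U(c)$ a \emph{balanced} intervention. Next let $w_k\ge0$ be weights and $C_k$ continuous costs of effort. Consider the long-run cost $\bar J(u)=\sum_k[w_km_k^\infty+C_k(u_k)]$, where $m_k^\infty$ is averaged over group $k$.

\begin{corollary}[Robust long-run optimum]\label{cor:minimax}
Let $\varphi<1$ and $0\le\bar u<1$. Then
\[
\min_{u\in[0,\bar u]^n}\ \sup_{\cH}\ \bar J(u)=\min_c\ \sum_k\ \min_{U_k(c)\le u_k\le\bar u}\big[w_k\bar m_kG_k(u_k,c)+C_k(u_k)\big],
\]
where $c$ ranges over the points of $(0,1]$ with $\max_kU_k(c)\le\bar u$. Every minimiser on the right gives a minimiser on the left.
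\end{corollary}

\begin{proof}
By Theorem~\ref{thm:sharp}(i), the supremum is $\sum_k[w_k\bar m_kG_k(u_k,c^*(u))+C_k(u_k)]$. The pairs allowed on the right are those with $u\in[0,\bar u]^n$ and $c^*(u)\le c\le1$. They form a compact set, since $U_k(c)\to1$ as $c\to0$. As $G_k$ is nondecreasing in $c$, the choice $c=c^*(u)$ is best for each $u$.
\end{proof}

\begin{corollary}[Elimination]\label{cor:elim}
Let $\varphi=1$, and let $u\in[0,1]^n$ be constant with $u_k\ge\bar m_k/\sigma_k$ for every $k$. Then $m(t)\to0$.
\end{corollary}

\begin{proof}
Here $g_k=(1-\sigma_ku_k)c\le(1-\bar m_k)c$, so $G_k(u_k,c)<c$ for $c>0$. The limit of the nonincreasing function $c(t)$ satisfies $c=\max_kG_k(u_k,c)$, so it is $0$. Theorem~\ref{thm:main} concludes.
\end{proof}

In a homogeneously mixing population, the critical effort equals the endemic prevalence \cite{am}. Corollary~\ref{cor:elim} turns this rule into a sufficient condition for arbitrary households: divide each prevalence by the share of acquisition on which one can act.

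%======================================================================
\section{Comparison with a compartmental model}\label{sec:bias}
%======================================================================

We return to the question of \cite{soma}, which concerns one compartmental model rather than the envelope.

\begin{corollary}[Direction of the bias]\label{cor:bias}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that all nodes have the same data and receive the same sustained intervention. Then $m(t)\le z(t)$ at all times, for every fitted compartmental model. This also holds for every model~\eqref{eq:comp} with outside rates $\alpha'_k\in[0,\alpha_k]$ in place of $\alpha_k$ and with $\alpha'_k+\sum_jB_{jk}\bar m_j=\Lambda_k$.
\item[(ii)] For arbitrary data, let $u=U(c)$ with $0<c<1$, and let Assumption~\ref{ass:long} hold. Every fitted compartmental model predicts the long-run prevalences $c\bar m$. The true ones satisfy $m_k^\infty\le c\bar m_k$, strictly whenever $\sigma_k<1$.
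\end{enumerate}
\end{corollary}

\begin{proof}
(i) Drop the index from the common data. All components of the envelope equal $y=c\bar m$. Put $\tau=(1-u)(1-\varphi+\varphi c)$. Since $\dot y\le0$, we have almost everywhere
\[
\alpha\tau+(\Lambda-\alpha)c\le\frac{\gamma y}{1-y}\le c\Lambda,
\]
so $\tau\le c$. At the point $y\mathbf 1$, the bracket in~\eqref{eq:comp} equals $\alpha_k'\tau+(\Lambda-\alpha_k')c$, which is therefore at least $\alpha\tau+(\Lambda-\alpha)c$. Hence $y\mathbf 1$ is a subsolution of~\eqref{eq:comp}, and $m\le y\mathbf 1\le z$.

(ii) Here $G_k(u_k,c)=c$ for every $k$. So $y^*=c\bar m$, and this point is the equilibrium of every fitted model. Apply Theorem~\ref{thm:long}.
\end{proof}

The calibration of \cite{soma} keeps $B=\beta$ and sets $\alpha'_k=\Lambda_k-\sum_j\beta_{jk}\bar m_j$. By~\eqref{eq:balance} and Lemma~\ref{lem:harris}, $\alpha'_k\le\alpha_k$. Part (i) thus covers it whenever these rates are nonnegative. The next two examples show that some restriction on the intervention is needed. Both have two nodes, $\varphi=0$ and $\alpha_k=\gamma_k=1$.

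\emph{An intervention on one node.} Let $\beta_{21}=1$ and $\beta_{12}=0$. Solving $\cL_\alpha\bar v=0$ gives $\bar m=(13/22,\,1/2)$. The calibration of \cite{soma} has $\alpha'_1=13/9-1/2=17/18$. Under $u=(0,1)$, it predicts the long-run prevalence $17/35$ at node $1$, while the true value is $1/2$. If node $2$ stands for the animals, the compartmental model overstates what a veterinary measure does for people.

\emph{An intervention that is stopped.} Let $\beta_{12}=\beta_{21}=1$. Then $\bar m_k=3/5$, and for a common intervention every fitted model reduces to
\[
\dot y=(1-y)\big(1-u+\tfrac56y\big)-y .
\]
Take $u=1$ until time $t_0$, and $u=0$ afterwards. As $t_0\to\infty$, both $m(t_0)$ and $y(t_0)$ tend to $0$. Started from zero with $u=0$, the two models give, after a time $s$,
\[
m_k=s-\tfrac12s^2+O(s^3),\qquad y=s-\tfrac7{12}s^2+O(s^3).
\]
By continuity, $m_k(t_0+s)>y(t_0+s)$ for a small fixed $s>0$ and all large $t_0$. Theorem~\ref{thm:main} therefore fails without the hypothesis that $u$ is sustained.

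%======================================================================
\section{Single outbreaks, percolation and the contact process}\label{sec:perc}
%======================================================================

Lemma~\ref{lem:scalar} also applies to an infection that confers immunity. In the \emph{outbreak model} on $V$, each directed edge $(j,k)$ is open with probability $q_{jk}$, and each node $k$ is a seed with probability $1-e^{-a_k}$, all independently. A node is infected if an open path, possibly of length zero, leads to it from a seed. For this model, let $M_k(a)$ be the probability that $k$ is infected. Its compartmental counterpart is the final size equation $-\log(1-z_k)=a_k+\sum_jB_{jk}z_j$.

\begin{theorem}[Outbreaks]\label{thm:sir}
In the outbreak model, let $\alpha\in(0,\infty)^n$, $\bar m=M(\alpha)$ and $F_k=-\log(1-\bar m_k)-\alpha_k$. Let $0<c\le1$ and $0\le y\le c\bar m$. If
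\[
0\le a_k\le-\log(1-y_k)-cF_k\qquad\text{for every }k,
\]
then $M(a)\le y$.
\end{theorem}

\begin{proof}
Put $r_k=(1-y_k)/(1-\bar m_k)^c$. The hypothesis gives $e^{c\alpha_k-a_k}\ge r_k$. For $A\subset W\subset V$, let $v^a_W(A)$ be the probability that no node of $A$ is infected in the model restricted to $W$. We prove by induction on $|W|$ that
\begin{equation}\label{eq:ind}
v^a_W(A)\ge v^\alpha_W(A)^c\prod_{k\in A}r_k .
\end{equation}
The theorem is the case $W=V$, $A=\{k\}$.

For $A=\emptyset$ there is nothing to prove. Otherwise choose $k\in A$, and let $J$ be the random set of nodes $j\in W\setminus A$ such that $(j,k)$ is open. Stopping a path at its first visit to $A$ shows that
\[
v^a_W(A)=e^{-a_k}\,\E\,v^a_{W\setminus k}\big((A\setminus k)\cup J\big),
\]
and the same holds for $\alpha$. Let $H(J)=v^\alpha_{W\setminus k}((A\setminus k)\cup J)>0$. Decreasing events of independent variables are positively correlated \cite{harris60}, and restricting the model lowers the probability of infection. Hence
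\begin{equation}\label{eq:ratio}
(1-\bar m_j)H(J)\le H(J\cup j)\le H(J)\qquad(j\in W\setminus A,\ j\notin J).
\end{equation}
For $\rho\in[1-\bar m_j,1]$ and $q\in[0,1]$, inequality~\eqref{eq:birth} with $\kappa=\rho/(1-\bar m_j)$ gives
\[
1-q+q\,r_j\rho^c\ \ge\ 1-cq(1-\rho)\ \ge\ (1-q+q\rho)^c .
\]
Average over the independent indicators $\mathbf 1\{j\in J\}$ one at a time. The bounds~\eqref{eq:ratio} are linear in $H$, so they persist for its partial averages, and the last inequality applies at each stage. We obtain
\[
\E\Big[H(J)^c\prod_{j\in J}r_j\Big]\ge\big(\E H(J)\big)^c=e^{c\alpha_k}v^\alpha_W(A)^c .
\]
The induction hypothesis for $W\setminus k$ now gives $v^a_W(A)\ge e^{c\alpha_k-a_k}\,v^\alpha_W(A)^c\prod_{i\in A\setminus k}r_i$, which implies~\eqref{eq:ind}.
\end{proof}

We can now treat both models together. For the SIS chain put $\ell(x)=x/(1-x)$. For the outbreak model put $\ell(x)=-\log(1-x)$ and $\gamma_k=1$. With $y=c\bar m$, Corollary~\ref{cor:static} and Theorem~\ref{thm:sir} say that, for $0<c\le1$,
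\begin{equation}\label{eq:curve}
M(a)\le cM(\alpha)\quad\text{if }0\le a\le a(c),\qquad\text{where}\quad a_k(c)=c\alpha_k-\gamma_k\big[c\,\ell(\bar m_k)-\ell(c\bar m_k)\big].
\end{equation}

\begin{corollary}[Differential inequalities]\label{cor:ab}
On every finite network, for every $a\in(0,\infty)^n$ and every node $k$,
\begin{align*}
M_k&\le\sum_j\Big[a_j+\frac{\gamma_jM_j^2}{(1-M_j)^2}\Big]\frac{\partial M_k}{\partial a_j}&&\text{for the SIS chain},\\
M_k&\le\sum_j\Big[a_j+\frac{M_j}{1-M_j}+\log(1-M_j)\Big]\frac{\partial M_k}{\partial a_j}&&\text{for the outbreak model}.
\end{align*}
\end{corollary}

\begin{proof}
The function $M$ is smooth on $(0,\infty)^n$. Take the given point as the baseline $\alpha$. For $c$ close to $1$, the vector $a(c)$ is positive and $M_k(a(c))\le cM_k(\alpha)$, with equality at $c=1$. Compare the left derivatives at $c=1$, using $a_j'(1)=\alpha_j+\gamma_j[\bar m_j\ell'(\bar m_j)-\ell(\bar m_j)]$.
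\end{proof}

If $M$ is replaced by the solution of $\gamma_k\ell(z_k)=a_k+\sum_jB_{jk}z_j$, for any $B\ge0$, then $M(a(c))=cM(\alpha)$ and both inequalities are identities. For percolation on a transitive graph with field $h$ and total edge intensity $b$, the two inequalities of Aizenman and Barsky \cite{ab} combine to give $M\le hM'+M^2+bM^2M'$. Their analogues for the contact process \cite{aj} also involve the infection rate. Corollary~\ref{cor:ab} has no such parameter and requires no homogeneity.

Now take a locally finite vertex-transitive graph and a vertex $o$. For the contact process $(\zeta_t)$ started from $\{o\}$, with any infection rate and with recovery rate $1$, let $S=\int_0^\infty|\zeta_t|\,dt$. For bond percolation with parameter smaller than $1$, let $S$ be the size of the cluster of $o$. With the corresponding function $\ell$, define for $h>0$
\[
M(h)=1-\E e^{-hS},\qquad R(h)=\frac{\ell(M(h))-h}{M(h)} .
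\]
Thus $R(h)$ is the reproduction number of the one-compartment model fitted at outside rate $h$.

\begin{corollary}[Branching processes are extremal]\label{cor:transitive}
In both models, $R$ is nondecreasing on $(0,\infty)$. Let $R_0=R(0+)$. For the contact process, let $S^*$ be the total lifetime of a linear birth and death process with rates $R_0$ and $1$. For percolation, let $S^*$ be the total progeny of a Poisson$(R_0)$ branching process. Each starts from one individual. Then $S$ and $S^*$ have the same mean and the same probability of being infinite, and
\[
\E e^{-hS}\le\E e^{-hS^*}\qquad\text{for all }h>0 .
\]
In particular, if $\E S=\infty$, then $M^2\ge h(1-M)$ for the contact process, and $1-M\le e^{-h-M}$ for percolation.
\end{corollary}

\begin{proof}
Restrict the process to a finite set $W$, start it from $k\in W$, and let $M^W_k(h)$ be the corresponding value of $1-\E e^{-hS}$. Then $M_k^W(h)\le M(h)<1$, and $M^W_o(h)\uparrow M(h)$ as $W$ exhausts the graph.

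Moreover $M^W_k(h)$ equals $M_k(h\mathbf 1)$ for the finite network $W$. For the contact process this is duality: by~\eqref{eq:L}, $\cL_{h\mathbf 1}$ generates the contact process killed at rate $h|A|$, so the stationary void function is the probability of reaching $\emptyset$ before being killed. For percolation, an exploration of the cluster examines each edge in one direction only. The cluster of $k$ thus has the law of the set of nodes with an open path to $k$ in the outbreak model.

Let $0<h'<h$ and $x=M(h)$. By continuity there is $c\in(0,1)$ with
\[
h'=ch-\big[c\,\ell(x)-\ell(cx)\big]=\ell(cx)-cxR(h).
\]
Since $\ell$ is convex, $z\mapsto c\,\ell(z)-\ell(cz)$ is nondecreasing. Hence $h'\le a_k(c)$ on every finite $W$ with baseline $h\mathbf 1$. By~\eqref{eq:curve} and passage to the limit, $M(h')\le cx$. The function $z\mapsto(\ell(z)-h')/z$ is increasing, so
\[
R(h')\le\frac{\ell(cx)-h'}{cx}=R(h).
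\]

Let $\theta=\Pb(S=\infty)=M(0+)$. If $\theta>0$, then $R_0=\ell(\theta)/\theta$. If $\theta=0$, then $R_0=1-1/\E S\in[0,1]$. These are the relations between the reproduction number, the survival probability and the mean of $S^*$.

Finally, $z=1-\E e^{-hS^*}$ is the unique root in $(0,1)$ of $(\ell(z)-h)/z=R_0$. Since $R(h)\ge R_0$, we get $M(h)\ge z$. If $\E S=\infty$, then $R_0\ge1$, so $\ell(M)\ge h+M$, which is the last statement.
\end{proof}

The order $\sqrt h$ of the last two bounds is known \cite{ab,aj}, and mean-field lower bounds in the transmission parameter are given in \cite{dct,swart,vanneuville}. Corollary~\ref{cor:transitive} adds the monotonicity of $R$ and an exact comparison at every $h$, the same for all graphs.

%======================================================================
\section{Practical guide}\label{sec:guide}
%======================================================================

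The parameters used for Tenkodogo in \cite{soma} are $\bar m=(0.35,0.36,0.30)$, $\alpha=(0.31,0.34,0.15)$ and $\gamma_k=1$, for people, animals and soil. They give $\sigma\approx(0.58,0.60,0.35)$. Table~\ref{tab:guide} evaluates~\eqref{eq:U} for these data. The values for $\varphi=0$ are sufficient for every community share, because $g_k$ is nonincreasing in $\varphi$ for $c\le1$. The table is an illustration, since the inputs come from a small survey and some are assumed.

\begin{table}[ht]
\centering
\caption{Constant reductions of outside acquisition for (people, animals, soil) that guarantee a long-run fall of all three prevalences, in every household with the given data. Values are rounded up.}
\label{tab:guide}
\medskip
\begin{tabular}{ccc}
\toprule
Guaranteed fall $1-c$ & $\varphi=0.5$ & $\varphi=0$, or unknown\\
\midrule
$10\%$ & $(0.14,\ 0.14,\ 0.17)$ & $(0.18,\ 0.18,\ 0.21)$\\
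$20\%$ & $(0.27,\ 0.26,\ 0.32)$ & $(0.34,\ 0.34,\ 0.39)$\\
$50\%$ & $(0.58,\ 0.58,\ 0.67)$ & $(0.69,\ 0.69,\ 0.76)$\\
\bottomrule
\end{tabular}
\end{table}

The outside shares can be measured without knowing who infects whom, since $\alpha_k$ is the acquisition rate of node $k$ in households with no carrier. When all $n$ nodes have the same data, one cross-sectional survey is enough. Let $p_0$ and $p_1$ be the proportions of households with no carrier and with exactly one. The balance at the state $0$ reads $n\alpha p_0=\gamma p_1$, so that
\[
\sigma=\frac{(1-\bar m)\,p_1}{n\,\bar m\,p_0}.
\]

%======================================================================
\section{Discussion}\label{sec:discussion}
%======================================================================

The bounds assume exponential durations of carriage, additive transmission and a baseline at equilibrium. They need data for every group of nodes. An unsampled reservoir is not covered, nor are data averaged over nodes that in fact differ. The supremum in Theorem~\ref{thm:sharp} is approached with large households. For households of a known small size the guarantee is valid, but we have not determined the best one.

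Three further questions remain. We do not know the exact worst case at a finite time when the least responsive group changes during the programme. Interventions that are relaxed, such as the finite-horizon optima of \cite{soma}, are covered only through a sustained intervention lying below them (Remark~\ref{rem:further}); the particular numerical comparison made there does not follow from Corollary~\ref{cor:bias}. Finally, the envelope gives no credit for measures against transmission inside the household.

%======================================================================
\section{Conclusion and remarks}\label{sec:conclusion}
%======================================================================

A sustained reduction of outside acquisition has a guaranteed benefit that can be computed without the transmission network. For constant interventions, with reductions and community share below one, the long-run guarantee is the best that the data allow, and it is the forecast of a fitted compartmental model. Formula~\eqref{eq:U} then tells each sector what effort a common target requires, from the community share and from its own prevalence and outside share.

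\end{document}
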